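# THE NUMBER OF PIECES OF A LOCAL POLYNOMIAL QUANTILE ESTIMATOR FOR α-MIXING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local polynomial estimator of a conditional α-th quantile is piecewise polynomial in the covariate, however smooth the kernel is. We count the distinct polynomials that it uses on a compact convex subset of $R^d$ and prove a law of large numbers with an explicit constant. We treat fits of positive degree, kernels vanishing at the edge of their support, and a polynomial range of bandwidths. Besides regularity conditions, we assume that the mixing coefficients decay faster than every power and that the response depends on the past only through the covariate. For $d=2$ and an undersmoothing bandwidth, the count is asymptotically $c\,\alpha(1-\alpha)$ times the number of observations in the set, where $c$ depends only on the kernel and the degree. In every dimension, under a rank condition on the derivatives of the quantile function, minimizing a normalized count selects a bandwidth of the optimal order.

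*Key words and phrases:* Conditional quantile, local polynomial fitting, α-mixing process, basic solution, local limit theorem, bandwidth selection.

## 1. Introduction

Suppose that $(X_i,Y_i)\in R^d\times R$, $1\le i\le n$, are observed from a stationary α-mixing process, and write $\theta(x)$ for the conditional α-th quantile of $Y_i$ at $X_i=x$. The estimator studied by Chaudhuri (1991) and Honda (2000) is $\hat\theta_h(x)=\hat P_x(x)$, where $\hat P_x$ solves

$$\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big)H_\alpha(Y_i-P(X_i))\to\min,\qquad H_\alpha(t)=|t|+(2\alpha-1)t,\tag{1.1}$$

over polynomials $P$ of degree less than $p$. A solution can be chosen to interpolate as many observations as it has coefficients (Koenker and Bassett (1978)). In his Assumption 2 and Lemma 3.3, Honda observed that the determinants governing this interpolation are free of $x$, and used this to control ties at all $x$ simultaneously. The interpolating polynomial is also free of $x$. Hence $x\mapsto\hat P_x$ takes finitely many values, which we call the pieces of the estimator. We ask how many there are.

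The Bahadur representation of $\hat\theta_h$ has since been refined, for example by Kong *et al.* (2010) and Guerre and Sabbah (2012). These results have accuracy about $(nh^d)^{-3/4}$. Individual pieces are determined on the smaller scale $(nh^d)^{-1}$, so such representations do not count them.

The closest work concerns linear quantile regression with independent errors. Portnoy (1991) showed that $O_P(n\log n)$ solutions occur as the quantile level varies, and Knight (2008) found the limiting law of the covariates of the interpolated observations. Counts along one-parameter families of random linear programs also arise in the analysis of the simplex method; see Dadush and Huiberts (2017). We know of no earlier result giving even the order of the number of pieces in $x$. Here the parameter is $d$-dimensional, the observations are dependent, and we obtain the constant.

The answer has a statistical meaning. For $d=1$, $p\ge2$ and $\theta^{(p)}\not\equiv0$, under the assumptions of Section 2, the number of pieces is of order

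$$n\{(nh)^{-1/2}+h^p\}.$$

This is $n$ times the order of the standard deviation plus the bias. Consequently the fit with the fewest pieces has a bandwidth of the optimal order. Unlike plug-in rules such as that of Yu and Jones (1998), this choice needs no pilot estimate or reference distribution.

Section 2 states the law of large numbers, and Section 3 proves it. Section 4 treats bandwidth selection.

## 2. A law of large numbers for the number of pieces

Fix $0<\alpha<1$ and an integer $p\ge2$. Let $z(u)=(u^\lambda)_{|\lambda|<p}\in R^q$, so that $q\ge d+1$. Let $U$ be the closed unit ball of $R^d$. Let $S$ be a compact convex set with nonempty interior, contained in a bounded open set $S_0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

ASSUMPTION 1. On $S_0$, $X_0$ has a Hölder continuous density $f$ bounded away from zero, and $\theta$ has Hölder continuous derivatives of order $p$.

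ASSUMPTION 2. Given $X_0=x\in S_0$, the error $Y_0-\theta(X_0)$ has a density $g(x,\cdot)$. The function $g$ is bounded on $S_0\times R$ and Hölder continuous on $S_0\times[-c,c]$, and $g(x,0)\ge c$.

ASSUMPTION 3. The conditional law of $Y_i$ given $X_i$ and all earlier observations depends only on $X_i$.

ASSUMPTION 4. $P(|X_0-x|\le t,\ |X_k-y|\le t)\le Ct^{d+1}$ for $k\ge1$, whenever both balls lie in $S_0$.

ASSUMPTION 5. The mixing coefficients satisfy $\alpha_k=O(k^{-r})$ for every $r$.

ASSUMPTION 6. $K$ agrees on $U$ with a $C^2$ function, vanishes for $|u|\ge1$, and satisfies $K(u)\ge c(1-|u|)^C$ on $U$. For a fixed $\kappa>0$, the bandwidth satisfies $h\le n^{-\kappa}$ and $nh^d\ge n^\kappa$.

*Remark 2.1.* Assumption 3 is Honda's Assumption 8, and Assumption 4 is a two-point form of the second part of his Assumption 5. Both hold for i.i.d. data satisfying Assumption 1. They also hold for $X_i=(Y_{i-1},\dots,Y_{i-d})'$ when $\{Y_i\}$ is Markov of order $d$ with a bounded transition density. Assumption 5 is stronger than Honda's mixing conditions. Assumption 6 admits the Epanechnikov and biweight kernels but excludes the uniform kernel.

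A solution of (1.1) is *basic* if it interpolates $q$ observations with positive weights and linearly independent $z(X_i)$. One exists whenever the $z(X_i)$ with positive weights span $R^q$. Let $\hat P_x$ be a basic solution chosen by any rule, with $\hat P_x=0$ if there is none, and put

$$M_n(h)=\#\{\hat P_x:x\in S\}.$$

If the rule is not measurable, expectations are outer expectations.

To describe the limit, put

$$N=nh^d,\qquad V=N^{1/2}+Nh^p,\qquad a=f(x)g(x,0),\qquad \sigma^2=\alpha(1-\alpha)f(x),$$

$$A=\int Kzz'\,du,\qquad A_k=\int(\partial_kK)zz'\,du.$$

Let $R_x(u)$ be $\sum_{|\lambda|=p}\partial^\lambda\theta(x)u^\lambda/\lambda!$ minus its $L^2(K\,du)$ projection on the polynomials of degree less than $p$. With $\mathcal W$ a Gaussian white noise on $U$, define $q\times d$ matrices $D_x$ and $\Xi$ by their $k$-th columns

$$D_{x,k}=\int Kz\,\partial_kR_x\,du,\qquad \Xi_k=\int\{(\partial_kK)I_q-KA_kA^{-1}\}z\,d\mathcal W.$$

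Set

$$\Gamma_x=V^{-1}(\sigma N^{1/2}\Xi+aNh^pD_x).$$

Finally, with $Z=(z(u_1),\dots,z(u_q))$, define for a $q\times d$ matrix $\Gamma$

$$\Phi(\Gamma)=\frac{1}{d!\,(q-d)!\det A}\int_{U^q}|\det Z|\,\big|\det(\Gamma,z(u_{d+1}),\dots,z(u_q))\big|\prod_{j>d}K(u_j)\,du_1\cdots du_q.$$

The function $\Phi$ is continuous and homogeneous of degree $d$. It is positive exactly when $\Gamma$ has rank $d$.

THEOREM 2.1. *Under Assumptions 1–6, uniformly in the bandwidths allowed there,*

$$E\left|\Big(\frac hV\Big)^dM_n(h)-\int_SE\Phi(\Gamma_x)\,dx\right|\le Cn^{-c}.$$

COROLLARY 2.1. *Under Assumptions 1–6, the following limits hold in $L^1$.*

(i) *If $h=tn^{-1/(2p+d)}$ with $t>0$ fixed, then $n^{-d(p+1)/(2p+d)}M_n(h)$ tends to a positive constant.*

(ii) *If $nh^{2p+d}\to0$, then*

$$\frac{M_n(h)}{(nh^{d-2})^{d/2}}\to c_K\{\alpha(1-\alpha)\}^{d/2}\int_Sf^{d/2}dx,\qquad c_K=E\Phi(\Xi)>0.$$

*In particular, for $d=2$,*

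$$M_n(h)/n\to c_K\,\alpha(1-\alpha)\,P(X_0\in S).$$

Thus the number of pieces of an undersmoothed fit in the plane depends, to first order, on neither the bandwidth nor the error distribution. For $d\ge3$ such a fit has many more pieces than there are observations.

*Remark 2.2.* For $d=1$, $p=2$ and $K(u)=\frac34(1-u^2)_+$, direct integration gives

$$\Phi(\gamma)=\frac{15}4\int_{-1}^1(1-u^4)|\gamma_1u-\gamma_2|\,du,\quad \Xi\sim N\big(0,\mathrm{diag}(\tfrac9{14},\tfrac9{10})\big),\quad D_x=(0,\theta''(x)/5)'.$$

Numerically, $c_K\approx4.90$.

## 3. Proofs

Put $\ell=n^\varepsilon$, where $\varepsilon>0$ is chosen last. Exponents written $c$ or $C$ do not depend on $\varepsilon$. Hence $\ell^Cn^{-c}$ is smaller than any prescribed negative power of $\ell$ once $\varepsilon$ is small. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. All bounds hold for large $n$, uniformly in $h$ and in $x\in S_1$, where $S_1\subset S_0$ is a compact neighborhood of $S$.

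Fix $x$, and write $u_i=(X_i-x)/h$ and $z_i=z(u_i)$. There is a nonrandom $\beta^*$ such that

$$EK(u_0)z_0(I\{Y_0<z_0'\beta^*\}-\alpha)=0,\qquad \theta(x+hu)-z(u)'\beta^*=h^p\{R_x(u)+O(n^{-c})\}\tag{3.1}$$

for $|u|\le4$. Indeed, Taylor's formula gives a vector with the second property. At that vector, $h^{-d}$ times the expectation is $O(h^pn^{-c})$, because $\int KzR_x\,du=0$. Its Jacobian is $aA+O(n^{-c})$ within distance $h^p$, so it has a zero within distance $O(h^pn^{-c})$.

We identify $b\in R^q$ with the polynomial $P(x+hu)=z(u)'(\beta^*+b/N)$. Define

$$e_i(b)=N(Y_i-z_i'\beta^*)-z_i'b,\qquad\psi_i(b)=I\{e_i(b)<0\}-\alpha,$$

$$\xi(v,b)=\sum_iK(u_i-v)z_i\psi_i(b),\qquad\xi(b)=\xi(0,b),\qquad\Gamma(b)=V^{-1}\sum_iz_i\nabla K(u_i)'\psi_i(b).$$

By the subgradient criterion, $b$ solves (1.1) at $x+hv$ if and only if

$$\xi(v,b)+\sum_{i:\,e_i(b)=0}c_iK(u_i-v)z_i=0\quad\text{for some }c_i\in[0,1].\tag{3.2}$$

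We then call $b$ a solution at $v$.

Let $\mu(v,b)=E\xi(v,b)$. For $|v|\le3$ and $|b|,|\tilde b|\le2\ell^2V$, Assumptions 1 and 2 and (3.1) give

$$\mu(v,b)=a\int K(u-v)z\,(z'b-Nh^pR_x)\,du+O(n^{-c}(|b|+Nh^p)),\tag{3.3}$$

$$\mu(0,0)=0,\qquad\mu(0,b)-\mu(0,\tilde b)=\{aA+O(n^{-c})\}(b-\tilde b),\tag{3.4}$$

$$E\Gamma(b)=aV^{-1}\{(A_1b,\dots,A_db)+Nh^pD_x\}+O(\ell^2n^{-c}).\tag{3.5}$$

In (3.5) we integrated by parts and used $\int K(\partial_kz)R_x\,du=0$.

LEMMA 3.1. *On an event $\mathcal G_x$ whose complement has negligible probability, the following hold for all $|v|,|\tilde v|\le3$, $|b|,|\tilde b|\le2\ell^2V$ and $t\ge1$.*

(a) $\#\{i:|u_i|\le4,\ |e_i(b)|\le t\}\le\ell t$.

(b) $|\xi(v,b)-\mu(v,b)|+V|\Gamma(b)-E\Gamma(b)|\le\ell N^{1/2}$. *Hence* $|\Gamma(b)|\le C\ell^2$.

(c) $|\xi(b)-\xi(\tilde b)-\mu(0,b)+\mu(0,\tilde b)|\le\ell(1+|b-\tilde b|^{1/2})$.

(d) $|\xi(v,b)-\xi(\tilde v,b)|\le\ell^3(1+V|v-\tilde v|)$.

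(e) $|\xi(v,b)-\xi(b)+V\Gamma(b)v|\le\ell^3(V|v|^{3/2}+V^{-1})$.

(f) *A basic solution at $v$ exists. Every solution $\hat b$ at $v$ satisfies $|\hat b|\le\ell^2V$ and $|\xi(v,\hat b)|\le C\ell$.*

PROOF. For a bounded function $\phi$ of one observation, outside an event of negligible probability,

$$\Big|\sum_i(\phi_i-E\phi_i)\Big|\le\ell^{1/2}\{(nE\phi_0^2)^{1/2}+\|\phi\|_\infty\}.\tag{3.6}$$

To see this, split the indices into residue classes modulo $m=\lceil\ell^{1/4}\rceil$. The $2k$-th moment of a centered class sum differs from its value under independence by at most $C_kn^{2k}\alpha_m\|\phi\|_\infty^{2k}$. Rosenthal's and Markov's inequalities then bound the probability that (3.6) fails by $O(\ell^{-k/2})$, for every $k$.

Apply (3.6) with $b,\tilde b$ in the integer lattice, $v,\tilde v$ in an $n^{-3}$-net, and integer $t\le n$. The count in (a) has mean $O(t)$. It is therefore at most $C\ell^{1/2}t$, first on the lattice and then everywhere. In particular, rounding $b$ to the lattice changes at most $C\ell^{1/2}$ of the relevant $\psi_i(b)$.

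This gives (b) and (c). For (c), note that $nP(|u_0|\le1,\ \psi_0(b)\ne\psi_0(\tilde b))\le C|b-\tilde b|$. It also gives (d), since $K$ is Lipschitz and $|E(\psi_0(b)\mid X_0)|\le C\ell^2V/N$ on $|u_0|\le4$.

For (e), use

$$|K(u-v)-K(u)+\nabla K(u)'v|\le C\big(|v|^2+|v|I\{\,|\,|u|-1|\le|v|\}\big).$$

The sum in (e) thus has mean $O(\ell^2V|v|^2)$. The braces in (3.6) are $O(N^{1/2}|v|^{3/2}+|v|)$, and rounding $b$ costs $O(\ell|v|)$. Since $|v|\le V|v|^{3/2}+V^{-2}$, (e) follows.

By (3.3) and (b), $b'\xi(v,b)>0$ on $|b|=\ell^2V$. Convexity confines all solutions to this ball. The solution set is thus bounded, so a basic solution exists. The last bound in (f) follows from (3.2) and (a). □

We record a consequence of (3.4), (b) and (c). For fixed $B\ge2$ and small $\varepsilon$, on $\mathcal G_x$,

$$\{|b|\le2\ell^2V:|\xi(b)|\le\ell^B\}\ \text{ lies in }\{|b|\le C\ell N^{1/2}\}\text{ and has diameter at most }C\ell^B.\tag{3.7}$$

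The next lemma handles the dependence. Its proof adapts the recursion for characteristic functions of $m$-dependent sums used by Heinrich (1982).

LEMMA 3.2. *Let $\eta=n^{-c_0}$ with $0<c_0\le1$ fixed. Let $w_i=w(X_i,Y_i)$ be complex with $|1+w_i|\le1$, and put $\Theta=1+n|\mathrm{Re}\,Ew_0|$. Suppose that $P(w_0\ne0)\le\eta$ and $nE|w_0w_k|\le\eta\Theta$ for all $k\ge1$. Then, up to a negligible additive error,*

$$E\prod_{i=1}^n(1+w_i)=\exp\{nEw_0+O(\eta^{1/2}\Theta)\}.$$

PROOF. Letting $k\to\infty$ gives $n(E|w_0|)^2\le\eta\Theta$. Put $m=\lceil\eta^{-1/4}\rceil$, and divide the indices into $\nu\le n/m$ consecutive blocks of lengths $m_j\in[m,2m]$. Let $1+W_j$ be the product over block $j$, with $W_j=0$ for $j\le0$. Put $\omega^2=4m^2\eta\Theta/n$, which tends to zero. Then

$$|W_j|\le2,\qquad E|W_j|\le\omega,\qquad E|W_jW_{j-1}|\le\omega^2,\qquad EW_j=m_jEw_0+O(\omega^2).$$

For $\Pi_j=\prod_{i\le j}(1+W_i)$ and any fixed $M$,

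$$\Pi_j=\Pi_{j-1}+\sum_{l=1}^MW_j\cdots W_{j-l+1}\Pi_{j-l-1}+W_j\cdots W_{j-M}\Pi_{j-M-1}.$$

In each term of the sum, a whole block separates the $W$'s from $\Pi_{j-l-1}$. By considering alternate blocks, the last term has absolute mean $O((2m\eta)^{M/2}+\alpha_m)$. So, given $r$, we can choose $M$ such that

$$E\Pi_j=E\Pi_{j-1}+\sum_{l=1}^Ma_{jl}E\Pi_{j-l-1}+O(n^{-r-1}),$$

where $a_{j1}=EW_j$ and $a_{jl}=O(\omega^2)$ for $l\ge2$.

Let $y_j$ solve this recursion without the error term, with $y_j=1$ for $j\le0$. Induction gives $y_j/y_{j-1}=1+O(\omega)$. Substituting this back gives

$$y_j/y_{j-1}=\exp\{m_jEw_0+O(\omega^2)\}.$$

Since $\nu\omega^2\le4m\eta\Theta$, the number $y_\nu$ has the asserted form.

The same ratio formula holds, after the first step, for the solution started by a unit impulse at any index. Because $\mathrm{Re}\,Ew_0\le0$ and $m\eta\to0$, each ratio has modulus at most $\exp(Cm^2\eta/n)$. The impulse solutions are therefore uniformly bounded, and superposition gives $E\Pi_\nu-y_\nu=O(n^{-r})$. □

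We now count configurations of observations lying close to a solution. Consider a function $\Psi(s,\Gamma,(u_j,e_j)_{j\le k})$ on $R^q\times R^{q\times d}\times(R^d\times R)^k$. We say that it is of *class $B$* if $0\le\Psi\le\ell^B$, its Lipschitz constant is at most $\ell^B$, and it vanishes unless $|u_j|\le2$ and $|s|,|\Gamma|,|e_j|\le\ell^B$. With $\mathcal D=\{|b|\le\ell^2N^{1/2}\}$, put

$$T_x(\Psi)=\int_{\mathcal D}\sum_{i_1,\dots,i_k\text{ distinct}}\Psi\big(\xi(b),\Gamma(b),(u_{i_j},e_{i_j}(b))_{j\le k}\big)\,db,$$

$$I_x(\Psi)=\frac{a^{k-q}}{\det A}\,E\int\Psi\big(s,\Gamma_x,(u_j,e_j)_{j\le k}\big)\,ds\prod_jdu_j\,de_j.$$

By (a) and (3.7), $T_x(\Psi)\le\ell^C$ on $\mathcal G_x$. Always $T_x(\Psi)\le n^C$ and $I_x(\Psi)\le\ell^C$.

LEMMA 3.3. *Fix $k$ and $B$. If $\varepsilon$ is small enough, then for every $\Psi$ of class $B$ and every Borel set $S'\subset S_1$,*

$$E\Big|\int_{S'}\{T_x(\Psi)-I_x(\Psi)\}\,dx\Big|\le C/\ell.$$

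PROOF. *Step 1: characteristic functions.* Fix $b\in\mathcal D$. Let $0\le\phi(u,e)\le1$ vanish outside the slab $\{|u|\le3,\ |e|\le\ell^C\}$, and put $\phi_i=\phi(u_i,e_i(b))$. For $t\in R^q$ and $t_1\in R^{q\times d}$ of norm at most $\ell^C$, put

$$\zeta_i=\{K(u_i)t'z_i+V^{-1}z_i't_1\nabla K(u_i)\}\psi_i(b),\qquad1+w_i=e^{\mathrm i\zeta_i}(1-\phi_i),\qquad\tau=\min(|t|,1).$$

Then $|w_i|\le(C\tau+\ell^CN^{-1/2})I\{|u_i|\le1\}+\phi_i$. An observation lies in the slab with probability at most $\ell^C/n$. By Assumptions 2 and 3, the conditional probability of this given the earlier observations is at most $\ell^C/N$. With Assumption 4 and the inequality $\tau\le N^{-1/2}(1+N\tau^2)$, we get for $j\ge1$

$$nE|w_0w_j|\le Ch(N\tau^2+\ell^C)+\ell^C(\tau+N^{-1/2})\le\ell^Cn^{-c}(1+N\tau^2).\tag{3.8}$$

The function $|Kt'z|$ has Lipschitz constant at most $C|t|$. It rises from $0$ to $c|t|$ along each of a family of parallel lines of measure at least $c$. Hence

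$$\int\{1-\cos(\alpha Kt'z)\}\,du\ge\frac c{|t|}\int_0^{c|t|}(1-\cos y)\,dy\ge c\tau^2.$$

Now use $P(\psi_0(b)=-\alpha\mid X_0)\ge c$ on $|u_0|\le1$, and $1-\cos(y+y_1)\ge\frac12(1-\cos y)-\frac12y_1^2$. These give

$$\Theta\ge cN\tau^2-\ell^C.\tag{3.9}$$

By (3.8) and (3.9), Lemma 3.2 applies with an exponent $c_0$ independent of $\varepsilon$.

Define a Gaussian pair by

$$\xi^\circ(b)=aAb+\sigma N^{1/2}\!\int Kz\,d\mathcal W,\qquad V\Gamma^\circ_k(b)=aA_kb+aNh^pD_{x,k}+\sigma N^{1/2}\!\int(\partial_kK)z\,d\mathcal W.$$

We compare $E\prod(1+w_i)$ with $\exp(-a\int\phi)$ times the characteristic function of this pair at $(t,t_1)$. If $|t|>\ell^{C_1}N^{-1/2}$ with $C_1$ large, both are negligible, the former by (3.9). Otherwise $|\zeta_0|\le\ell^CN^{-1/2}$, $\Theta\le\ell^C$, and

$$nEw_0=\mathrm inE\zeta_0-\tfrac12nE\zeta_0^2-nE\phi_0+O(\ell^CN^{-1/2}).$$

By (3.4), (3.5) and Hölder continuity, the three terms equal their counterparts in the comparison expression up to $O(\ell^Cn^{-c})$. So the two expressions differ by $O(\ell^Cn^{-c})$ in this range.

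*Step 2: inversion.* Let $\chi(s,\Gamma)$ be a translate of a fixed nonnegative $C^\infty$ bump function, rescaled to width $\ell^{-C}$ and supported within distance $\ell^C$ of the origin. Its Fourier transform has negligible absolute integral outside a ball whose radius is a fixed power of $\ell$. Step 1 gives

$$E\,\chi(\xi(b),\Gamma(b))\prod_i(1-\phi_i)=e^{-a\int\phi}\,E\chi(\xi^\circ(b),\Gamma^\circ(b))+O(\ell^Cn^{-c}N^{-q/2}).$$

Integrate over $\mathcal D$, and on the right substitute $s=\xi^\circ(b)$. Then $\Gamma^\circ(b)=\Gamma_x+O(|s|/V)$. On the support of $\chi$, the restriction $b\in\mathcal D$ fails only with negligible probability. Thus

$$E\int_{\mathcal D}\chi(\xi(b),\Gamma(b))\prod_i(1-\phi_i)\,db=\frac{e^{-a\int\phi}}{a^q\det A}\,E\int\chi(s,\Gamma_x)\,ds+O(\ell^Cn^{-c}).\tag{3.10}$$

*Step 3: the first moment.* Let $\phi^1,\dots,\phi^k$ be indicators of subsets of the slab, and let $\gamma=\ell^{-C_2}$. Imagine giving the observations at most one color each, independently, so that observation $i$ gets color $j$ with probability $\gamma\phi^j_i$. The probability that all $k$ colors occur is

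$$\sum_{F\subset\{1,\dots,k\}}(-1)^{|F|}\prod_i\Big(1-\gamma\sum_{j\in F}\phi_i^j\Big)=\gamma^k\Big\{\sum_{i_1,\dots,i_k\text{ distinct}}\prod_j\phi^j_{i_j}+O(\gamma n_0^{k+1})\Big\},$$

where $n_0$ is the number of observations in the slab. The upper estimate is a union bound, and the lower estimate comes from requiring each color to occur exactly once.

On $\mathcal G_x$ we have $n_0\le\ell^C$. Apply (3.10) to each term on the left, and use (3.7) for the error on the right. For $\Psi_0=\chi\prod_j\phi^j$ this gives

$$ET_x(\Psi_0)-I_x(\Psi_0)=O\big(\ell^C(\gamma+\gamma^{-k}n^{-c})\big).$$

Choosing $C_2$ and then $\varepsilon$ makes this smaller than any prescribed negative power of $\ell$.

For a general $\Psi$, use a smooth partition of unity in $(s,\Gamma)$ and a partition into cubes in each $(u_j,e_j)$, both of mesh $\ell^{-C_3}$. This approximates $\Psi$ by a combination of functions $\Psi_0$, whose number and coefficients are bounded by fixed powers of $\ell$. By (a) and (3.7), the approximation changes $I_x$, and $T_x$ on $\mathcal G_x$, by at most $\ell^{C-C_3}$, with $C$ independent of $C_3$. Therefore, for any fixed $r$ and small $\varepsilon$,

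$$ET_x(\Psi)=I_x(\Psi)+O(\ell^{-r}).\tag{3.11}$$

*Step 4: the second moment.* Let $|x-y|>6h$. Form functions $w^x$ and $w^y$ as in Step 1, with separate parameters $b,t,t_1,\phi$. Their supports are disjoint, so $(1+w^x)(1+w^y)=1+w$ with $w=w^x+w^y$.

Assumptions 3 and 4 also bound the cross terms, so (3.8) and (3.9) hold for $w$ with $\tau^2=\tau_x^2+\tau_y^2$. Since $Ew=Ew^x+Ew^y$, the comparison expression is the product of the two previous ones. The inversion error is now $O(\ell^Cn^{-c}N^{-q})$, and it is integrated over $\mathcal D^2$. Step 3 with $2k$ colors gives

$$ET_x(\Psi)T_y(\Psi)=I_x(\Psi)I_y(\Psi)+O(\ell^{-r}).$$

The pairs with $|x-y|\le6h$ contribute $O(\ell^Ch^d)$ to the second moment of the integral in the lemma. Taking $r$ large and using (3.11), we find that this second moment is $O(\ell^{-2})$. □

Put $L=\ell^3$ and $Q=[0,L/V]^d$, and let $s_{\min}(\Gamma)$ be the smallest singular value of $\Gamma$. The next lemma shows that a piece seldom reappears elsewhere. Its proof uses $q>d$.

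LEMMA 3.4. *There is an event $\mathcal E_x$ of probability at most $n^{-c}$ such that the following holds on $\mathcal G_x\setminus\mathcal E_x$. Suppose that $b$ is a basic solution both at $v_0\in Q$ and at $v$, where $x+hv\in S$, and that $s_{\min}(\Gamma(b))\ge1/\ell$. Then $|v-v_0|\le C\ell^2/V$.*

PROOF. If $|v|>3$, two disjoint sets of $q$ observations determine the same polynomial. The response with the largest index among them is then a specified function of its covariate and of earlier observations. As in Lemma 3.3 of Honda (2000), this has probability zero. We include this null event in $\mathcal E_x$ and assume $|v|\le3$.

By (f), both $\xi(v,b)$ and $\xi(v_0,b)$ are $O(\ell)$. By (b), (e) and (3.7),

$$|\xi(b)|\le C\ell^5,\qquad|b|\le C\ell N^{1/2}.\tag{3.12}$$

If $|v|\le\ell^{-10}$, then (e) at $v$ and at $v_0$ gives

$$\ell^{-1}V|v-v_0|\le C\ell+\ell^{-2}V|v-v_0|,$$

and the conclusion follows. It remains to exclude $|v|>\ell^{-10}$.

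*Case 1: $V>\ell^{13}N^{1/2}$.* By (3.3), (3.5), (3.12) and (b),

$$\Gamma(b)=aD_x+O(\ell^{-12}),\qquad\int K(u-v)zR_x\,du=O(\ell^{-12}).$$

Let $\mathsf TR=R(\cdot-v)$. The polynomial $(1-\mathsf T)R_x$ has degree less than $p$, and $\int K(u-v)z\,\mathsf TR_x\,du=0$. Hence the coefficients of $(1-\mathsf T)R_x$ are $O(\ell^{-12})$. On polynomials of degree at most $p$,

$$v'\nabla=-\log\mathsf T=\sum_{j=1}^pj^{-1}(1-\mathsf T)^j.$$

So $D_xv=O(\ell^{-12})$. Therefore $\Gamma(b)v=O(\ell^{-12})$ and $|v|\le C\ell^{-11}$.

*Case 2: $V\le\ell^{13}N^{1/2}$.* Fix nonrandom $b\in\mathcal D$ and $v$ with $\ell^{-10}\le|v|\le3$. For $t=(t_1,t_2)\in R^{2q}$ with $|t|\le c$, take

$$1+w_i=\exp\big[\mathrm i\{K(u_i)t_1'z_i+K(u_i-v)t_2'z_i\}\psi_i(b)\big].$$

Each of the two kernels is at least $\ell^{-C}$ on a ball of radius $c\ell^{-10}$ on which the other vanishes. Hence $n|\mathrm{Re}\,Ew_0|\ge\ell^{-C}N|t|^2$. Assumption 4 gives $nE|w_0w_k|\le CNh|t|^2$. By Lemma 3.2, the characteristic function of $(\xi(b),\xi(v,b))$ is bounded on $|t|\le c$ by $C\exp(-\ell^{-C}N|t|^2)$ plus a negligible term.

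Esseen's (1968) inequality bounds the probability of any unit ball by a constant times the integral, over $|t|\le c$, of the modulus of the characteristic function. Thus

$$P(|\xi(b)|+|\xi(v,b)|\le\ell^6)\le\ell^CN^{-q}.$$

Let $\mathcal E_x$ include the union of these events over the lattice points $b\in\mathcal D$ and a $V^{-1}$-net of the values of $v$. Its probability is at most

$$\ell^CN^{q/2}V^dN^{-q}\le\ell^CN^{(d-q)/2}\le\ell^CN^{-1/2}.$$

By (a), (d) and (3.12), a solution as in the lemma with $|v|>\ell^{-10}$ would force $\mathcal E_x$ to occur. □

PROOF OF THEOREM 2.1. We bound the number of pieces in $x+hQ$ from both sides by statistics $T_x(\Psi)$, and then integrate over $x$. Let $\delta=\ell^{-B_0}$, where $B_0$ is a large constant. In Steps 1–3 we work on $\mathcal G_x$.

*Step 1: nearly degenerate configurations.* Let $J$ be a set of $q$ indices with $|u_j|\le3/2$ and $Z_J=(z_j)_{j\in J}$ invertible. Let $b_J$ solve $e_j(b)=0$, $j\in J$. Call $J$ a *candidate* if $|b_J|\le2\ell^2V$ and $|\xi(b_J)|\le\ell^7$. Call a candidate *regular* if $|\det Z_J|\ge\delta$ and $|e_i(b_J)|>\delta$ for every $i\notin J$ with $|u_i|\le3/2$. Distinct regular candidates give distinct polynomials.

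For a candidate, (3.7) shows that the unit ball about $b_J$ lies in $\mathcal D$. On this ball, $|\xi(b)|$, $|\Gamma(b)|$ and $|e_j(b)|$, $j\in J$, are at most $\ell^8$. If the candidate is not regular, then either $|\det Z_J|<\delta$, or for some $i\notin J$ with $|u_i|\le3/2$

$$\left|\det\binom{z_j}{e_j(b)}_{j\in J\cup\{i\}}\right|=|\det Z_J|\,|e_i(b_J)|\le C\delta\quad\text{for all }b.$$

These are Honda's two determinants.

Take $[0,1]$-valued Lipschitz functions $\Psi_1$, with $k=q$, and $\Psi_2$, with $k=q+1$. Each equals one under the corresponding set of bounds, and vanishes when any of those bounds is exceeded by a factor $4/3$. The number of irregular candidates is then at most $CT_x^0$, where $T_x^0=T_x(\Psi_1)+T_x(\Psi_2)$.

Both determinants are nonzero polynomials in the variables $(u_j,e_j)$. On a fixed bounded set, a nonzero polynomial has modulus at most $\delta$ only on a set of measure $O(\delta^c)$. Hence $I_x(\Psi_1)+I_x(\Psi_2)\le\ell^C\delta^c$, with exponents independent of $B_0$. This is at most one if $B_0$ is large.

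*Step 2: the counting functions.* Define the zonotope

$$\mathcal Z=\sum_{j=1}^q[0,1]K(u_j)z(u_j)-\Gamma[0,L]^d.$$

Let

$$\Delta=\max_{|t|=1}\Big(-t's-\max_{y\in\mathcal Z}t'y\Big)$$

be the signed distance from $-s$ to $\mathcal Z$. It is Lipschitz in $(s,\Gamma,u_1,\dots,u_q)$ with constant $CL$. Choose $[0,1]$-valued Lipschitz cutoffs $\chi^\pm$, symmetric in the $u_j$, as follows.

- $\chi^+=1$ if $\Delta\le\delta$, $\max|u_j|\le1+\delta$ and $|\Gamma|\le\ell^3$. It vanishes unless these hold with $2\delta$ and $2\ell^3$ in place of $\delta$ and $\ell^3$.
- $\chi^-=0$ unless $\Delta\le-\delta$, $\max|u_j|\le1-\delta$, $|\det Z|\ge\delta$, $s_{\min}(\Gamma)\ge1/\ell$ and $|\Gamma|\le2\ell^3$. It equals one if these hold with $2\delta$, $2/\ell$ and $\ell^3$ in place of $\delta$, $1/\ell$ and $2\ell^3$.

Let $\rho$ be the triangular probability density on $[0,\delta^3]$, and put

$$\Psi^\pm=\frac{|\det Z|}{q!}\,\chi^\pm\prod_{j=1}^q\rho(e_j).$$

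The four functions $\Psi_1,\Psi_2,\Psi^\pm$ can be taken of class $B$, with $B$ depending only on $B_0$, $p$ and $d$.

For invertible $Z_J$, the function $|\det Z_J|\prod_{j\in J}\rho(e_j(b))$ is a probability density in $b$. So each set $J$ contributes at most one to $T_x(\Psi^\pm)$. If $|\det Z_J|\ge\delta$, this density is supported within $C\delta^2$ of $b_J$. If $J$ is regular, then $\psi_i(b)=\psi_i(b_J)$ on the support for all $|u_i|\le3/2$. In that case $J$ contributes exactly $\chi^\pm(\xi(b_J),\Gamma(b_J),(u_j)_{j\in J})$.

The volume of a zonotope in $R^q$ is the sum of the absolute determinants of all $q$-subsets of its generators (Shephard (1974)). Separating the subsets that contain every column of $\Gamma$, we obtain

$$\frac1{q!\det A}\int_{U^q}|\det Z|\,\mathrm{vol}(\mathcal Z)\,du_1\cdots du_q=L^d\Phi(\Gamma)+O\big(L^{d-1}(1+|\Gamma|)^{d-1}\big).$$

The cutoffs involving $\delta$ change this by at most $\ell^C\delta^c\le1$. The Gaussian matrix $\Gamma_x$ has bounded mean and variance, so the cutoff on $|\Gamma|$ has a negligible effect. Finally, $\Phi(\Gamma)\le Cs_{\min}(\Gamma)|\Gamma|^{d-1}$. Therefore

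$$I_x(\Psi^\pm)=L^d\{E\Phi(\Gamma_x)+O(1/\ell)\}.\tag{3.13}$$

*Step 3: local bounds.* Let $M^+(x)$ be the number of polynomials that are basic solutions at some $v\in Q$. As in (3.12), each arises from a candidate $J$. If $J$ is regular, then (3.2) and (e) give $\Delta\le\ell^CV^{-1/2}\le\delta$, so $J$ contributes one to $T_x(\Psi^+)$. Hence

$$M^+(x)\le T_x(\Psi^+)+CT_x^0.\tag{3.14}$$

Conversely, suppose that $J$ contributes to $T_x(\Psi^-)$. Then $b_J$ is within $C\delta^2$ of some $b\in\mathcal D$ with $|\xi(b)|\le C\ell^6$. By (a), $J$ is a candidate.

Suppose that it is regular. Then $\mathcal Z$ has diameter at most $C\ell^6$ and contains the ball of radius $\delta$ about $-\xi(b_J)$. So $-\xi(b_J)$ remains in $\mathcal Z$ after $\mathcal Z$ is shrunk toward its center by a factor $1-2\delta_1$, where $\delta_1=c\delta\ell^{-6}$. This gives $v\in Q$ and $c_j\in[\delta_1,1-\delta_1]$ with

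$$\xi(b_J)-V\Gamma(b_J)v+\sum_{j\in J}c_jK(u_j)z_j=0.$$

By (e), equation (3.2) holds with an error $O(\ell^CV^{-1/2})$. The matrix with columns $K(u_j-v)z_j$ has an inverse of norm at most $\ell^C$. We can therefore remove the error by changing the $c_j$ within $(0,1)$. Zero is then an interior point of the subdifferential, so $b_J$ is the unique solution at $v$.

Let $M^-(x)$ count the polynomials with two properties: each is the unique solution at some point of $x+hQ$, and the points of $S$ at which it is a basic solution form a set of diameter at most $C\ell^2h/V$. By Lemma 3.4, on $\mathcal G_x\setminus\mathcal E_x$,

$$M^-(x)\ge T_x(\Psi^-)-CT_x^0.\tag{3.15}$$

*Step 4: integration.* Put $S^+=S-hQ$ and $S^-=\{x:x+hQ\subset S\}$. Both differ from $S$ by a set of measure $O(h)$.

Every basic solution at a point of $S$ is counted by $M^+(x)$ on a subset of $S^+$ of volume at least $(hL/V)^d$. Every polynomial counted by $M^-(x)$ for some $x\in S^-$ is a piece, whatever the selection rule. It is so counted on a subset of $S^-$ of volume at most $\{h(L+C\ell^2)/V\}^d$. Thus

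$$\frac1{(L+C\ell^2)^d}\int_{S^-}M^-(x)\,dx\le\Big(\frac hV\Big)^dM_n(h)\le\frac1{L^d}\int_{S^+}M^+(x)\,dx+\Big(\frac hV\Big)^d.$$

Insert (3.14) and (3.15). The complement of $\mathcal G_x$ costs a negligible amount in expectation, since all counts are at most $n^C$. The event $\mathcal G_x\cap\mathcal E_x$ costs $O(\ell^Cn^{-c})$. By Lemma 3.3 and (3.13), both resulting bounds are within $O(1/\ell)$ in $L^1$ of $\int_SE\Phi(\Gamma_x)\,dx$. Choosing $B_0$, then $B$, and then $\varepsilon$ completes the proof. □

PROOF OF COROLLARY 2.1. The limits follow from Theorem 2.1 and the continuity and homogeneity of $\Phi$. For positivity, we show that $\Xi+D$ has rank $d$ almost surely, for every fixed matrix $D$.

Let $R$ be $\sum_ku_k^p$ minus its $L^2(K\,du)$ projection on the polynomials of degree less than $p$. Replacing $d\mathcal W$ by $R\,du$ in the definition of $\Xi$ shows that the linear space supporting $\Xi$ contains $-\int Kz\nabla R'\,du$. This matrix has rank $d$, because the leading terms $pu_k^{p-1}$ of the $\partial_kR$ are linearly independent. Hence some $d\times d$ minor of $\Xi+D$ is a nonzero polynomial on that space, and it vanishes with probability zero. □

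## 4. The bandwidth with the fewest pieces

Let $0<\kappa<1/(2p+d)$. Let $\mathcal H_n$ be a geometric grid, with ratio $1+1/\log n$, spanning all the bandwidths allowed by Assumption 6. Define $\hat h$ as any minimizer of

$$h^{-d(d-1)}M_n(h),\qquad h\in\mathcal H_n.$$

For $d=1$ this is simply the bandwidth with the fewest pieces. Put

$$\mathcal C(t)=\int_SE\Phi(t^{-d/2}\sigma\Xi+t^paD_x)\,dx,\qquad t>0.$$

ASSUMPTION 7. $D_x$ has rank $d$ at some point of $S$.

For $d=1$ this says that $\theta^{(p)}\not\equiv0$ on $S$. For $p=2$ it holds if the Hessian of $\theta$ is nonsingular somewhere on $S$.

THEOREM 4.1. *Suppose that Assumptions 1–7 hold. Then the minimizers of $\mathcal C$ form a nonempty compact subset of $(0,\infty)$, and the distance from $n^{1/(2p+d)}\hat h$ to this set tends to zero in probability. For each $x\in S$,*

$$\hat\theta_{\hat h}(x)-\theta(x)=O_P(n^{-p/(2p+d)}).$$

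*If $d=1$, the minimizer $t^*$ is unique, and with $h^*=t^*n^{-1/(2p+1)}$,*

$$\hat\theta_{\hat h}(x)-\hat\theta_{h^*}(x)=o_P(n^{-p/(2p+1)}).$$

PROOF. The function

$$y\mapsto\int_SE\Phi\big((1-y)\sigma\Xi+yaD_x\big)\,dx$$

is continuous on $[0,1]$. It is positive for $y<1$ by the proof of Corollary 2.1, and for $y=1$ by Assumption 7 and the continuity of $D_x$. Thus $\mathcal C(t)\asymp(t^{-d/2}+t^p)^d$, and the integral in Theorem 2.1 is bounded away from zero uniformly in $h$.

The grid has $O(\log^2n)$ points, so Theorem 2.1 gives

$$\max_{h\in\mathcal H_n}\left|\frac{h^{-d(d-1)}M_n(h)}{n^{d(p+d)/(2p+d)}\,\mathcal C(n^{1/(2p+d)}h)}-1\right|\to0\quad\text{in probability}.$$

Since $\mathcal C$ is continuous and tends to infinity at $0$ and $\infty$, the first assertion follows.

If $d=1$, then $\Phi$ is a norm. With $y=t^{p+1/2}$ we can therefore write $\mathcal C(t)=y^{-1/(2p+1)}F(y)$, where $F$ is convex. The function $F(y)-(\min\mathcal C)\,y^{1/(2p+1)}$ is nonnegative and strictly convex, so it has only one zero. This proves uniqueness.

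Now restrict $n^{1/(2p+d)}h$ to a compact subinterval of $(0,\infty)$ containing the minimizers in its interior. There $V\asymp N^{1/2}\asymp h^{-p}$. Put

$$\xi^h=\sum_iK(u_i)z_i\big(I\{Y_i<\theta(X_i)\}-\alpha\big).$$

By (3.4) and Lemma 3.1(c) and (f), any solution $\hat b$ at $v=0$ satisfies $aA\hat b=-\xi(0)+O(n^{-c}N^{1/2})$. By (3.1) and (3.6), $\xi(0)-\xi^h=O(n^{-c}N^{1/2})$. Both statements fail only with negligible probability. Hence, with probability tending to one,

$$\hat\theta_h(x)-\theta(x)=-h^pR_x(0)-N^{-1}z(0)'(aA)^{-1}\xi^h+O(n^{-c}h^p)\tag{4.1}$$

simultaneously for all grid points in this range, and also for $h^*$ when $d=1$.

The process $\xi^h$ is absolutely continuous in $h$. By Assumption 3, both $\xi^h$ and $h\,\partial_h\xi^h$ are sums of martingale differences, with second moments $O(N)$. So the oscillation of $\xi^h$ over an interval of length $\gamma$ in $\log h$ has mean $O(\gamma N^{1/2})$. In particular $\sup_h|\xi^h|=O_P(N^{1/2})$, and (4.1) gives the stated rate. For $d=1$ we have $\hat h/h^*\to1$ in probability, so $\xi^{\hat h}-\xi^{h^*}=o_P(N^{1/2})$. The last assertion now follows from (4.1). □

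*Remark 4.1.* The selected bandwidth has the optimal order, but its constant need not minimize the mean squared error. Consider the setting of Remark 2.2 with $f$, $g(\cdot,0)$ and $\theta''\ne0$ constant on $S$. Numerical minimization of $\mathcal C$ then gives an $h^*$ about $0.83$ times the bandwidth that minimizes the asymptotic mean squared error. The resulting excess in that error is about six percent.
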